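# Fast and Accurate Inference Beyond Luce's Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the parameters of every random-utility model with analytic noise, including Thurstone's, can be read off a Markov chain driven by the observations. The state of the chain is a vector of *complex* ratings. Each update is multiplied by a random complex number whose mean is one and whose higher moments vanish, which removes the bias of the ratings to all orders. We use this chain to build an estimator that runs in nearly linear time and attains the Cramér–Rao bound, with the exact constant, for every contrast. The comparison design is arbitrary, provided that each observation has inverse-polylogarithmic leverage. Maximum likelihood can miss the bound by a polynomial factor under this condition. We also show that no estimator can dispense with a logarithmic condition on the leverage, or with smoothness of the model.

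## 1 Introduction

A random-utility model explains choices and rankings by giving each item $i$ a utility $\theta_i+\varepsilon_i$, where $\varepsilon$ is noise. Gumbel noise gives the models of Luce [2], and Gaussian noise gives that of Thurstone [3].

Maystre and Grossglauser [1] expressed the maximum-likelihood (ML) estimate of Luce's model as a stationary distribution. They derived fast algorithms from this identity and compared their error with an information-theoretic lower bound on random designs. They also pointed out that their construction depends on Luce's axiom and does not extend to Thurstone's model. This leaves a basic question. *For which models, and for which designs, is there a fast estimator that extracts all the information in the data?*

The obstacle is bias. Every observation contributes a small bias to the ML estimate. On a poorly expanding comparison graph, these contributions add up and can exceed the standard deviation. Correcting a fixed number of terms of the bias expansion only postpones the problem.

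In this paper we remove all the terms at once. Let

$$\omega=2e^{\mathrm i\varphi},\qquad \varphi\in(-\pi,\pi)\text{ with density }\frac{1+\cos\varphi}{2\pi}. \tag{1}$$

Then $\mathbf E\,\omega=1$ and $\mathbf E\,\omega^j=0$ for all $j\ge2$. Hence every function $G$ that is holomorphic near the disc $|w|\le2$ satisfies

$$\mathbf E\,G(\omega)=G(0)+G'(0). \tag{2}$$

Suppose that an observation enters a holomorphic algorithm only through a residual multiplied by $\omega$. By (2), the expected output is *affine* in that residual, however nonlinear the algorithm is. We can then replace every observation by its mean without changing the expected output. In expectation, the algorithm sees noiseless data.

We make two contributions. First, we turn this observation into a fast estimator that is efficient for every analytic random-utility model on every design with small leverage. We assume no spectral gap, no regularity of degrees, no repeated comparisons, no bound on the global range of $\theta$, and no concavity of the likelihood. Second, we show that both main hypotheses are close to necessary. Efficient inference depends on smoothness, and Luce's axiom plays no role in it.

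We first fix notation. Section 2 discusses related work, Section 3 presents the algorithms and their guarantees, and Section 4 gives lower bounds. Section 5 concludes. Complete proofs are in the supplementary material.

**Observation model.** There are $d$ independent observations. Observation $\ell$ has a known real design matrix $X_\ell$ with at most $k$ rows, and an outcome $Y_\ell$ in a finite set, with

$$\mathbf P(Y_\ell=y)=P_{\ell,y}(X_\ell\theta).$$

The response models $(P_{\ell,y})_y$ come from a fixed finite list. We call a response model *regular* if the following two conditions hold.

- **(R1)** Each $P_y$ is positive at real points and extends to a bounded holomorphic function on a tube $\{a:|\operatorname{Im}a|<\rho_0\}$.
- **(R2)** For some real vector statistic $z(y)$, the mean $m(a)=\sum_yz(y)P_y(a)$ satisfies $w^\top m'(a)w>0$ for all real $a$ and all real $w\ne0$.

Section 3.4 shows that these conditions cover the usual models of choices and rankings. The parameter lies in

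$$\Theta_B=\{\theta:|X_\ell\theta|\le B\text{ for all }\ell\}$$

for a known $B$. For comparisons, this restricts only differences between items that appear together. Constants $c,C>0$ depend only on $B$ and on the list of models. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Leverage and information.** Define

$$L=\sum_\ell X_\ell^\top X_\ell,\qquad h=\max_\ell\|X_\ell L^+X_\ell^\top\|.$$

We call $h$ the *leverage* of the design. We identify $\theta$ with its projection on the range of $L$. A *contrast* is a nonzero vector $u$ in that range. Let

$$I_\ell(a)=\sum_y\frac{\nabla P_{\ell,y}(a)\nabla P_{\ell,y}(a)^\top}{P_{\ell,y}(a)}.$$

The Fisher information and the Cramér–Rao bound for $u^\top\theta$ are

$$\mathcal I=\sum_\ell X_\ell^\top I_\ell(X_\ell\theta)X_\ell,\qquad \sigma_u^2=u^\top\mathcal I^+u.$$

## 2 Related work

Hajek et al. [4] and Shah et al. [5] bound the mean-squared error of ranking estimators through the spectrum of the comparison graph. For the Bradley–Terry model, Hendrickx et al. [6] identify effective resistance as the right measure of difficulty when each compared pair is compared many times. Chen [7] bounds the ML error on general graphs by the Cramér–Rao term, up to logarithmic factors, plus a residual that must be controlled separately. Yang and Ma [8] bound the entrywise error of ML and Rank Centrality on arbitrary graphs in terms of algebraic connectivity; see also Han et al. [9].

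Asymptotic normality is known under random sampling or spectral assumptions, both for Luce's models [10, 11] and for general pairwise models [12]. To our knowledge, efficiency under a polylogarithmic condition on leverage alone was not known for general random-utility models.

The bias that we remove is the incidental-parameter bias of Neyman and Scott [13]. Classical normal approximations avoid it by keeping the dimension below roughly the square root of the sample size [14]. Firth [15] removes its leading term. Higher-order influence functions [16], higher-order orthogonal moments [17] and the iterated bootstrap [18] remove further terms one order at a time. These are the closest works in purpose. Our method needs no expansion and computes no high-order derivatives.

Several ingredients are borrowed. Constant-step stochastic approximation and Elo ratings have been studied as Markov chains [19, 20], and their stationary means are biased in general. Stefanski [21] uses imaginary noise to undo Gaussian measurement error of known variance. Real random multipliers are standard in the bootstrap [22]. The cancellation in (2) is related to the one that defines analytic martingales [23]. Our proofs use Lindeberg's replacement method and M. Riesz's argument for conjugate functions [24], and our last step is Le Cam's one-step correction. The use of the multiplier (1) to cancel noise of unknown distribution appears to be new.

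## 3 Algorithms

Throughout this section, $d\ge C$ and $h\le(\log d)^{-20}$. We have not optimized the exponent. Set

$$\lambda=\log d,\qquad \Lambda=\lambda^3,\qquad \delta=(h\lambda^{20})^{1/6},\qquad q=\delta^2/\lambda^4,\qquad T=\lceil 2\Lambda/c_1\rceil,$$

where $c_1$ is the constant of Lemma 2 in the supplement.

Without looking at the outcomes, we split the observations into $2T$ small batches $S_1,\dots,S_{2T}$ and a remainder $S_0$. The split is *balanced* if

$$\tfrac q2L\preceq\sum_{\ell\in S_t}X_\ell^\top X_\ell\preceq2qL\qquad(1\le t\le2T). \tag{3}$$

Assign the observations independently, each going to a given small batch with probability $q$. By the matrix Chernoff bound [25], the result is balanced with probability at least $1-e^{-\Lambda}$. We fix a balanced split. The small batches carry a fraction $O(1/\log d)$ of the information.

### 3.1 The parameter as the mean of a Markov chain

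The basic update moves a rating vector $x$ against the residual $m_\ell(X_\ell x)-z_\ell(Y_\ell)$, multiplied by $\omega_\ell$. We add two safeguards, both constructed in the supplement.

- A smooth map $\Pi$ clips imaginary parts. It is the identity when $|\operatorname{Im}a|\le2\rho$, where $\rho=c_0\Lambda^{-1/2}$. We write $\tilde m_\ell=m_\ell\circ\Pi$.
- A restoring force $\tilde\kappa$ pulls large arguments back. It is negligible at real points with $|a|\le B$.

> **Algorithm 1** Complex Rating Chain
>
> **Require:** batches $S_1,\dots,S_T$
> 1. $x_0\leftarrow0$
> 2. **for** $t=1,\dots,T$ **do**
> 3. &emsp; draw independent multipliers $\omega_\ell$, $\ell\in S_t$, according to (1)
> 4. &emsp; $x_t\leftarrow x_{t-1}-\dfrac\gamma qL^+\displaystyle\sum_{\ell\in S_t}X_\ell^\top\Big[\omega_\ell\big(\tilde m_\ell(X_\ell x_{t-1})-z_\ell(Y_\ell)\big)+\tilde\kappa(X_\ell x_{t-1})\Big]$
> 5. **return** $x_T$

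The step size $\gamma$ is a constant. The state lies in the complexified range of $L$, with norm $|x|_L^2=\sum_\ell|X_\ell x|^2$. Let

$$\Omega=\{x:|\operatorname{Im}X_\ell x|<2\rho\text{ for all }\ell\}.$$

**Theorem 1.** *Let the response models be regular and let $\theta\in\Theta_B$. Let $f$ be a continuous function that is holomorphic on $\Omega$ and satisfies $|f(x)|\le M$ for $|x|_L\le d$. Then*

$$|\mathbf Ef(x_T)-f(\theta)|\le Md^2e^{-\Lambda}.$$

*Proof (sketch).* Imaginary parts have mean zero by symmetry, and they concentrate. The chain therefore stays in $\Omega$, where it is a holomorphic function of each multiplier. By (2), we can replace the observations by their means one at a time. With noiseless observations, $\theta$ is essentially a fixed point for every choice of multipliers, and the chain contracts to it. ∎

Thus $x_T$ is noisy, but no holomorphic function detects the noise on average.

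If all batches have the same design, the chain is homogeneous and can be continued with fresh outcomes. It then has a unique stationary distribution, whose mean is within $2d^3e^{-\Lambda}$ of $\theta$ in the norm $|\cdot|_L$. In this sense, Thurstone's model has a stationary-distribution interpretation too. Unlike the one in [1], the chain lives on ratings, and it recovers the true parameter rather than the ML estimate.

### 3.2 Efficient inference

To obtain efficiency, we correct $x_T$ once, using the remaining observations. As in the iterative algorithm of [1], the weights come from an earlier estimate.

> **Algorithm 2** Efficient Complex Rating
>
> 1. $x\leftarrow$ Algorithm 1 on $S_1,\dots,S_T$
> 2. $x'\leftarrow$ Algorithm 1 on $S_{T+1},\dots,S_{2T}$
> 3. **for** $\ell\in S_0$ **do**
> 4. &emsp; $\hat a_\ell\leftarrow$ projection of $\operatorname{Re}X_\ell x'$ on the ball of radius $B$
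> 5. &emsp; $\hat s_{\ell,y}\leftarrow\nabla\log P_{\ell,y}(\hat a_\ell)$ for every $y$
> 6. $\hat H\leftarrow\sum_{\ell\in S_0}X_\ell^\top I_\ell(\hat a_\ell)X_\ell$
> 7. **return** $\hat\theta=\operatorname{Re}\Big[x+\hat H^+\displaystyle\sum_{\ell\in S_0}X_\ell^\top\sum_y\big(\mathbf 1\{Y_\ell=y\}-P_{\ell,y}(\Pi X_\ell x)\big)\hat s_{\ell,y}\Big]$

Our main result says that $\hat\theta$ behaves like the ideal linear statistic, which depends on the unknown $\theta$. Let $\mathcal L$ be the likelihood of all $d$ observations.

**Theorem 2.** *Let the response models be regular, $d\ge C$ and $h\le(\log d)^{-20}$. For every $\theta\in\Theta_B$ and every contrast $u$,*

$$u^\top(\hat\theta-\theta)=u^\top\mathcal I^+\nabla\log\mathcal L(\theta)+R_u,\qquad \|R_u\|_{\log d}\le C\,(h\log^{20}d)^{1/6}\,\sigma_u. \tag{4}$$

*Moreover, the bias satisfies $|\mathbf E\,u^\top(\hat\theta-\theta)|\le e^{-(\log d)^3/2}\,\sigma_u$.*

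*Proof (sketch).* Given $x'$, the error is a sum of independent centered terms plus the real part of a function of $x$. This function is holomorphic on $\Omega$, vanishes at $\theta$, and has a small derivative. Theorem 1, applied to its powers, bounds it by its imaginary part. The imaginary part is controlled by the derivative. ∎

The first term in (4) has variance exactly $\sigma_u^2$. It is a sum of independent centered terms, each at most $C\sqrt h\,\sigma_u$ in absolute value. If $h\log^{20}d\to0$, it follows that

$$\mathbf E\big(u^\top(\hat\theta-\theta)\big)^2=(1+o(1))\,\sigma_u^2,\qquad \frac{u^\top(\hat\theta-\theta)}{\sigma_u}\Rightarrow N(0,1),$$

uniformly over designs, parameters and contrasts. The proof also shows that $u^\top\hat H^+u/\sigma_u^2\to1$ in probability, which gives confidence intervals.

**Running time.** The algorithm makes $O(d)$ evaluations of fixed-dimensional functions, which we count at unit cost. It solves $O(\log^3d)$ linear systems in $L$ and one in $\hat H$, where $cL\preceq\hat H\preceq CL$.

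For comparisons among items, $L$ is a graph Laplacian with $O(d)$ edges. A fast Laplacian solver [27], also used as a preconditioner for $\hat H$, gives total time $d\operatorname{polylog}d$. Each step of the chain is 2-Lipschitz, so solving the systems to accuracy $e^{-\lambda^4}$ suffices.

### 3.3 Aggregating pairwise comparisons

For a comparison of $i$ and $j$, take $X_\ell=(e_i-e_j)^\top/\sqrt2$. Regard each comparison as a unit resistor. Then $h$ is the largest effective resistance *between two items that are compared*.

The condition on $h$ holds, for example, whenever each compared pair is joined by $\log^{21}d$ edge-disjoint paths of bounded length. No pair needs to be compared twice, and distant items may have arbitrarily large resistance.

Suppose that the graph is connected. There are $O(d^2)$ contrasts $e_i-e_j$, and (4) bounds a moment of order $\log d$. Hence

$$\mathbf E\max_{i\ne j}\frac{|R_{e_i-e_j}|}{\sigma_{e_i-e_j}}\le C\delta .$$

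The expansion therefore holds for all differences simultaneously.

### 3.4 Aggregating partial rankings

Consider a set $A$ of at most $k+1$ items with utilities $\theta_A+\varepsilon$. The outcome may be any function of the ranking that reveals the winner, such as a choice, a top-$j$ list or the full ranking. Let $U$ have orthonormal rows spanning $\mathbf 1^\perp\subset\mathbf R^A$, and put $X_\ell\theta=U\theta_A$.

**Proposition 1.** *Suppose that $\varepsilon$ has a positive joint density $f$ that extends holomorphically to a tube, with $\sup_{|b|<\rho_0}\int|f(\xi+\mathrm ib)|\,d\xi<\infty$. Then the response model is regular.*

This covers Gaussian noise with any known nonsingular covariance. It also covers independent Gumbel, logistic or Cauchy noise, and finite mixtures of these. In particular, Theorem 2 applies to Thurstone and Plackett–Luce rankings on arbitrary hypergraphs with small leverage.

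### 3.5 Applicability to other models

The proofs use no graph structure. They apply to items with features, to the Rao–Kupper model with a known tie parameter, and to logistic, probit and ordered regression with bounded linear predictors.

For a deterministic design with $n$ parameters and leverage $O(n/d)$, every contrast is estimated efficiently as soon as $n=o(d/\log^{20}d)$. No sparsity is assumed. Only the cost of the linear systems changes.

## 4 Statistical efficiency

### 4.1 Lower bounds

The variance in Theorem 2 cannot be improved, even by biased estimators. Let $\theta\in\Theta_{B'}$ for a fixed $B'<B$, and consider the segment

$$\theta+t\,\mathcal I^+u/\sigma_u,\qquad |t|\le h^{-1/4}.$$

Along it, every $X_\ell\theta$ moves by $O(h^{1/4})$, so the Fisher information about $t$ is $1+O(h^{1/4})$. By the van Trees inequality [30], every estimator of $u^\top\theta$ has risk at least $(1-O(h^{1/4}))\sigma_u^2$ somewhere on the segment.

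Next, we examine the hypotheses. Let $F:\mathbf R\to(0,1)$ be a continuously differentiable bijection with $F'>0$. In the *path design*, consecutive items among $1,\dots,n$ are compared $r$ times, with win probability $F(X_\ell\theta)$. Here $h=1/r$ and $d=(n-1)r$. Let $u=e_1-e_n$.

**Theorem 3.** *In each case below, there is a sequence of path designs along which every estimator satisfies*

$$\sup_{\theta\in\Theta_B}\frac{\mathbf E(u^\top\hat\theta-u^\top\theta)^2}{\sigma_u^2}\to\infty .$$

*(a) $F$ is analytic, and the designs have $h=O(1/\log d)$.*

*(b) $F$ is not infinitely differentiable on $(-B,B)$, and the designs have $h\le d^{-c}$.*

By (a), the condition on $h$ is optimal up to the power of the logarithm. By (b), Theorem 2 fails for nonsmooth models such as Laplace noise.

### 4.2 Comparison with maximum likelihood

**Proposition 2.** *Let $F$ be analytic, and let $r=\lfloor n^b\rfloor$ for a fixed $b\in(0,1)$. There are parameters in $\Theta_B$ at which the ML error for $u^\top\theta$ is at least $c\sqrt{n/r}\,\sigma_u$ with probability tending to one.*

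ML can therefore be polynomially inefficient even when the leverage is polynomially small. For Bradley–Terry data on a path, the spectral estimate of [1] equals the ML estimate, so it has the same defect.

## 5 Conclusion

A random complex multiplier makes a nonlinear rating algorithm respond linearly, on average, to each observation. This yields fast and efficient inference for all analytic random-utility models on all designs with small leverage.

Our guarantees are asymptotic, and we report no experiments. They assume a known noise distribution, comparison sets of bounded size, and bounded differences within each set. The best exponent of the logarithm lies between 1 and 20, and we leave it open.

## References

[1] L. Maystre and M. Grossglauser. Fast and accurate inference of Plackett–Luce models. *NIPS*, 2015.

[2] R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

[3] L. L. Thurstone. A law of comparative judgment. *Psychological Review*, 1927.

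[4] B. Hajek, S. Oh, and J. Xu. Minimax-optimal inference from partial rankings. *NIPS*, 2014.

[5] N. B. Shah et al. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR*, 2016.

[6] J. M. Hendrickx, A. Olshevsky, and V. Saligrama. Graph resistance and learning from pairwise comparisons. *ICML*, 2019.

[7] Y. Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

[8] Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

[9] R. Han, Y. Luo, and Y. Xu. Bradley–Terry model under general comparison graphs. arXiv:2610.06237.

[10] C. Gao, Y. Shen, and A. Y. Zhang. Uncertainty quantification in the Bradley–Terry–Luce model. *Information and Inference*, 2023.

[11] J. Fan, Z. Lou, W. Wang, and M. Yu. Spectral ranking inferences based on general multiway comparisons. arXiv:2308.02918.

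[12] R. Han, W. Tang, and Y. Xu. Statistical inference for pairwise comparison models. arXiv:2401.08463.

[13] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

[14] S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 1988.

[15] D. Firth. Bias reduction of maximum likelihood estimates. *Biometrika*, 1993.

[16] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[17] S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. Preprint, 2024.

[18] V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: Bootstrap chains and Gaussian approximation. *Ann. Statist.*, 2022.

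[19] A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.

[20] S. Olesker-Taylor and L. Zanetti. An analysis of Elo rating systems via Markov chains. *NeurIPS*, 2024.

[21] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

[22] S. Chatterjee and A. Bose. Generalized bootstrap for estimating equations. *Ann. Statist.*, 2005.

[23] G. A. Edgar. Analytic martingale convergence. *J. Funct. Anal.*, 1986.

[24] M. Riesz. Sur les fonctions conjuguées. *Math. Z.*, 1928.

[25] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[26] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

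[27] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

[28] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[29] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[30] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

---

# Supplementary Material

## 1 Regularity and the safeguards

*Proof of Proposition 1.* Each outcome $y$ corresponds to a union $K_y$ of order cones. This set has nonempty interior and is invariant under adding multiples of $\mathbf 1$. Hence

$$P_y(a)=\int_{K_y}f(\xi-U^\top a)\,d\xi>0 .$$

The integrand is holomorphic in $a$, and its $L^1$ norm is bounded on the tube. The integral is therefore bounded and holomorphic there, which is (R1).

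Take $z(y)=Ue_i$, where $i$ is the winner. Then $m'=UJU^\top$, where $J$ is the Jacobian of the choice probabilities with respect to $\theta_A$. The matrix $J$ is the Hessian of $\mathbf E\max_i(\theta_i+\varepsilon_i)$, and its rows sum to zero. Its off-diagonal entries are negative, because the density is positive on the face where two given items tie for first place. So $J$ is the Laplacian of a complete graph with positive weights. It is positive definite on $\mathbf 1^\perp$, which is (R2). ∎

We now construct the safeguards. Let

$$V(a)=\tfrac12(|a|-B-1)_+^2,\qquad \tau=\frac1{2\sqrt\Lambda},\qquad \kappa(a)=\mathbf E\,\nabla V(a+\tau Z),$$

with $Z$ standard Gaussian. As a Gaussian convolution, $\kappa$ is entire.

Choose a smooth, concave, nondecreasing $\chi:[0,\infty)\to[0,4\rho]$ with $\chi(t)=t$ for $t\le2\rho$. For real $a,b$, define

$$\Pi(a+\mathrm ib)=a+\mathrm i\,\chi(|b|)\frac b{|b|},\qquad \tilde\kappa=\kappa\circ\Pi+\mu(\mathrm{id}-\Pi),\qquad g=\tilde m+\tilde\kappa .$$

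The maps $\tilde m$ and $\tilde\kappa$ are smooth, commute with complex conjugation, and are holomorphic where the imaginary part has norm less than $2\rho$. We write $D$ for the real derivative and $\langle v,w\rangle=\operatorname{Re}v^*w$.

**Lemma 1.** *There are positive constants $c_0,\mu$ and $\alpha\le\beta$ such that, everywhere,*

$$|\tilde m|,\ \|D\tilde m\|,\ \|Dg\|\le\beta,\qquad\langle w,Dg\,w\rangle\ge\alpha|w|^2 .$$

*Moreover, $|\tilde\kappa(a)|\le Ce^{-\Lambda}$ for real $a$ with $|a|\le B$.*

*Proof.* Almost everywhere $0\preceq\nabla^2V\preceq I$, and $\nabla^2V\succeq I/2$ when $|a|\ge2B+2$. Also,

$$\kappa'(a+\mathrm ib)=\mathbf E\big[\nabla^2V(a+\tau Z)\,e^{\mathrm ib^\top Z/\tau+|b|^2/(2\tau^2)}\big].$$

Hence $\kappa'\succeq0$ at real points, and $\kappa'\succeq I/4$ at real points with $|a|\ge2B+3$. Furthermore, $\|\kappa'\|\le2$ when $|b|\le\tau$.

Let $g_0=m+\kappa$. By (R2) and compactness of the ball of radius $2B+3$, there is a constant $\alpha_0>0$ with

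$$\langle w,g_0'(a)w\rangle\ge2\alpha_0|w|^2$$

for all real $a$ and complex $w$. By (R1) and Cauchy's estimate, $\|g_0'\|\le C$ when $|b|\le\tau$. A second application of Cauchy's estimate shows that $g_0'$ is $(C/\tau)$-Lipschitz when $|b|\le\tau/2$. If $c_0$ is small enough, it follows that $\langle w,g_0'w\rangle\ge\alpha_0|w|^2$ whenever $|b|\le4\rho$.

The derivative $D\Pi$ is symmetric with eigenvalues in $[0,1]$. Given $w$, put $w_1=D\Pi\,w$ and $w_2=w-w_1$, so that $\langle w_1,w_2\rangle\ge0$. Then $Dg\,w=g_0'w_1+\mu w_2$, with $g_0'$ evaluated at the clipped point. For a large enough constant $\mu$,

$$\langle w,Dg\,w\rangle\ge\alpha_0|w_1|^2-C|w_1||w_2|+\mu|w_2|^2\ge\tfrac{\alpha_0}2\big(|w_1|^2+|w_2|^2\big)\ge\tfrac{\alpha_0}4|w|^2 .$$

The upper bounds follow from the same estimates. Finally, for real $a$ with $|a|\le B$,

$$|\kappa(a)|\le\mathbf E(\tau|Z|-1)_+\le e^{-\Lambda}\,\mathbf E\big[|Z|e^{|Z|^2/4}\big]\le Ce^{-\Lambda}.\qquad∎$$

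## 2 Proof of Theorem 1

We restrict to the range of $L$ and change variables by $L^{1/2}$. We may then assume that $L=I$ on $\mathbf R^n$. Now

$$\|X_\ell\|^2\le h,\qquad |\theta|\le B\sqrt d,\qquad 1\le n\le kdh .$$

In particular, $h\ge1/(kd)$ and $q\ge(kd)^{-1/3}$. Put

$$\eta=h/q=\delta^4\lambda^{-16}\le\lambda^{-16},\qquad \gamma=\alpha/(8\beta^2).$$

By (3), any vectors $r_\ell$ satisfy

$$\Big|\sum_{\ell\in S_t}X_\ell^\top r_\ell\Big|^2\le2q\sum_{\ell\in S_t}|r_\ell|^2. \tag{5}$$

We use two standard inequalities.

- **Matrix Bernstein** [25]. Let $W_\ell$ be independent, centered, real $N\times N$ matrices. If $\|W_\ell\|$, $\|\sum\mathbf EW_\ell^\top W_\ell\|$ and $\|\sum\mathbf EW_\ell W_\ell^\top\|$ are all at most $v$, then $\mathbf P(\|\sum W_\ell\|\ge t)\le2Ne^{-t^2/(4v)}$ for $0\le t\le1$.
- **Moment inequality.** The negative logarithm of the density in (1) has second derivative at least $1/2$. The Bakry–Émery criterion and the moment bounds implied by a logarithmic Sobolev inequality [26, Ch. 5] therefore apply. For every $C^1$ function $G$ of independent phases and every $p\ge2$,

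$$\|G-\mathbf EG\|_p\le C\sqrt p\,\big\||\nabla G|\big\|_p. \tag{6}$$

In the next two lemmas, we replace each $z_\ell(Y_\ell)$ by an arbitrary *deterministic* vector $z_\ell$ in the convex hull of its possible values. Only the phases are random. Step $t$ of the chain applies the map

$$\Phi_t(x)=x-\frac\gamma q\sum_{\ell\in S_t}X_\ell^\top\Big[g_\ell(X_\ell x)-z_\ell+(\omega_\ell-1)\big(\tilde m_\ell(X_\ell x)-z_\ell\big)\Big].$$

**Lemma 2.** *Let $c_1=\gamma\alpha/8$.*

*(a) Every $\Phi_t$ is 2-Lipschitz, and $|x_t|\le d$ for all $t$.*

*(b) Fix points $x,x'$, possibly equal, and let $J$ be the average of $D\Phi_t$ over the segment between them. Then $\|J\|\le1-c_1$, except with probability at most $\zeta:=4ne^{-c/\eta}$.*

*Proof.* We have $\mathbf EJ=I-\gamma Q$. By Lemma 1 and (3), $\langle w,Qw\rangle\ge\alpha|w|^2/2$ and $\|Q\|\le2\beta$. Therefore

$$\|\mathbf EJ\|^2\le1-\gamma\alpha+4\gamma^2\beta^2=1-\gamma\alpha/2,$$

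and $\|\mathbf EJ\|\le1-2c_1$.

The difference $J-\mathbf EJ$ is a sum of independent centered operators

$$W_\ell=\frac\gamma qX_\ell^\top E_\ell X_\ell,\qquad\|E_\ell\|\le3\beta .$$

By (3), its norm is always at most $6\gamma\beta\le1$. This gives the Lipschitz bound. Also $\|W_\ell\|\le C\eta$, and both $W_\ell^\top W_\ell$ and $W_\ell W_\ell^\top$ are at most $C(h/q^2)X_\ell^\top X_\ell$. Matrix Bernstein with $v=C\eta$ and $N=2n$ gives (b).

Finally, the map $\mathbf E\Phi_t$ is a $(1-2c_1)$-contraction. By (5), both $|\mathbf E\Phi_t(0)|$ and $\sup_x|\Phi_t(x)-\mathbf E\Phi_t(x)|$ are at most $C\sqrt{d/q}$. Hence

$$|x_t|\le(1-2c_1)|x_{t-1}|+C\sqrt{d/q}, \tag{7}$$

and so $|x_t|\le C\sqrt{d/q}\le d$. ∎

Part (b) also applies, by conditioning, to points that depend only on earlier batches. Note that $\zeta\le e^{-c\lambda^{16}}$, whereas $T\le C\lambda^3$.

**Lemma 3.** *Let $\Gamma_t$ be the operator norm of the derivative of $x_t$ with respect to the vector of all phases. Then $\|\Gamma_t\|_\Lambda\le C\sqrt{T/q}$ for $t\le T$. With probability at least $1-e^{-\Lambda}$,*

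$$|\operatorname{Im}X_jx_t|<\rho\qquad\text{for all }j\le d\text{ and }t\le T. \tag{8}$$

*Proof.* Let $J_t=D\Phi_t(x_{t-1})$. Perturb the phases of batch $s\le t$ in the direction $(\psi_\ell)$. The derivative of $x_t$ is

$$-J_t\cdots J_{s+1}\,\frac\gamma q\sum_{\ell\in S_s}\mathrm i\,\omega_\ell\psi_\ell\,X_\ell^\top\big(\tilde m_\ell(X_\ell x_{s-1})-z_\ell\big).$$

By (5), its norm is at most $Cq^{-1/2}\|J_t\cdots J_{s+1}\|\,|\psi|$.

We sum the squares of these operator norms over $s$ and apply Lemma 2. This gives $\Gamma_t\le C2^T\sqrt{T/q}$ always, and $\Gamma_t\le C\sqrt{T/q}$ except with probability $T\zeta$. Since $2^T(T\zeta)^{1/\Lambda}\le1$, the first claim follows.

Changing the sign of all phases preserves their law and conjugates the trajectory. Hence $\mathbf E\operatorname{Im}x_t=0$. Applying (6) to each coordinate gives

$$\big\||\operatorname{Im}X_jx_t|\big\|_\Lambda\le C\sqrt{\Lambda hT/q}\le C\lambda^{-5}\le\rho/e^2 .$$

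By Markov's inequality and a union bound, (8) fails with probability at most $dTe^{-2\Lambda}\le e^{-\Lambda}$. ∎

*Proof of Theorem 1.* Let $\bar z_\ell=m_\ell(X_\ell\theta)=\mathbf E\,z_\ell(Y_\ell)$. We replace the observations by these means one at a time.

*Step 1: the chain is holomorphic in one multiplier.* Consider $\ell\in S_s$, and condition on all other $z$-values, whether already replaced or not. Let $x_t(w,z)$ be the trajectory obtained by setting $\omega_\ell=w$ and $z_\ell=z$. Here $|w|\le2$, and $z$ ranges over the finite set consisting of $\bar z_\ell$ and the values $z_\ell(y)$. The trajectory $x_t(0)$ with $w=0$ does not depend on $z$.

Let $\mathcal E$ be the event that $x_t(w,z)\in\Omega$ for all such $w,z$ and all $t\le T$. It depends only on the other multipliers. We claim that

$$\mathbf P(\mathcal E^c)\le2e^{-\Lambda}.$$

Fix $w$ and $z$. The trajectories $x_t(w,z)$ and $x_t(0)$ agree before time $s$ and differ by at most $C\sqrt h/q$ at time $s$. By Lemma 2(b), their distance does not increase afterwards, except with probability $T\zeta$.

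Take a union bound over $z$ and over a $2^{-T}$-net of the disc. The failure probability is at most $C4^TT\zeta\le e^{-\Lambda}$. By Lemma 2(a), the map $w\mapsto x_t(w,z)$ is $(C2^T\sqrt h/q)$-Lipschitz, so the bound extends from the net to the whole disc.

Outside this failure event, any two of the trajectories stay within $C\sqrt h/q$ of each other. Their images under each $X_j$ thus stay within $C\eta<\rho$. The trajectory with $(w,z)=(\omega_\ell,\bar z_\ell)$ satisfies (8), except with probability $e^{-\Lambda}$. This proves the claim.

*Step 2: replacement.* Fix the other multipliers in $\mathcal E$. The function $G_z(w)=f(x_T(w,z))$ is holomorphic near the closed disc. By (2), its average over $\omega_\ell$ is $G_z(0)+G_z'(0)$. The first term does not depend on $z$. The second equals

$$-\frac\gamma q\,f'(x_T(0))\,J_T\cdots J_{s+1}\,X_\ell^\top\big(m_\ell(X_\ell x_{s-1})-z\big),$$

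where the Jacobians are taken along the trajectory $x_t(0)$. This expression is affine in $z$.

On $\mathcal E$, replacing $z_\ell(Y_\ell)$ by $\bar z_\ell$ therefore leaves the expectation unchanged. The complement of $\mathcal E$ contributes at most $4Me^{-\Lambda}$. All the replacements together change $\mathbf Ef(x_T)$ by at most $4dMe^{-\Lambda}$.

*Step 3: the noiseless chain.* Now $z_\ell=\bar z_\ell$ for all $\ell$. At $x=\theta$, every residual multiplied by an $\omega_\ell$ vanishes. By Lemma 1 and (5), $|\Phi_t(\theta)-\theta|\le de^{-\Lambda}$. Except with probability $T\zeta$, Lemma 2(b) gives

$$|x_t-\theta|\le(1-c_1)|x_{t-1}-\theta|+de^{-\Lambda}\qquad\text{for all }t\le T.$$

On that event, $|x_T-\theta|\le Cde^{-\Lambda}$.

The ball of radius $\rho$ about $\theta$ lies in $\Omega\cap\{|x|\le d\}$. Cauchy's estimate then gives $|f(x_T)-f(\theta)|\le CMde^{-\Lambda}/\rho$. The total error is at most

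$$M\big(4de^{-\Lambda}+2T\zeta+Cde^{-\Lambda}/\rho\big)\le Md^2e^{-\Lambda}.\qquad∎$$

**The stationary distribution.** Suppose that the chain is homogeneous. Run two copies with the same outcomes and multipliers. By Lemma 2, their expected distance shrinks at each step by the factor $1-c_1+2\zeta\le1-c_1/2$.

Together with (7), this shows that there is a unique stationary distribution, supported in $\{|x|\le d\}$. Its mean is within $de^{-\Lambda}$ of $\mathbf Ex_T$. Theorem 1, applied to linear functions, gives $|\mathbf Ex_T-\theta|\le d^3e^{-\Lambda}$. This proves the statement at the end of Section 3.1.

## 3 Proof of Theorem 2

The next lemma is a Poincaré inequality centered at the true parameter. It needs no concentration argument for the observations.

**Lemma 4.** *Let $f:\mathbf C^n\to\mathbf C$ be $C^1$, $K$-Lipschitz and holomorphic on $\Omega$. Suppose that $f(\bar x)=\overline{f(x)}$ and $f(\theta)=0$. For every even $p$ with $2\le p\le4\lambda$,*

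$$\|f(x_T)\|_p\le C\lambda^3q^{-1/2}\,\big\|\,\|Df(x_T)\|\,\big\|_{2p}+Kd^{-2}.$$

*Proof.* Every complex number $w$ satisfies

$$|w|^p\le2\operatorname{Re}w^p+3\,(2p|\operatorname{Im}w|)^p. \tag{9}$$

Indeed, if $|\operatorname{Im}w|\le|w|/(2p)$, then $w$ makes an angle of at most $1/p$ with the real axis, so $\operatorname{Re}w^p\ge|w|^p/2$. Otherwise, the last term is at least $3|w|^p$.

Theorem 1, applied to $f^p$, gives $|\mathbf Ef(x_T)^p|\le(2Kd)^pd^2e^{-\Lambda}$. Since $\Lambda/p\ge\lambda^2/4$, inequality (9) yields

$$\|f(x_T)\|_p\le Cp\,\|\operatorname{Im}f(x_T)\|_p+Kd^{-2}.$$

Given the observations, $\operatorname{Im}f(x_T)$ has mean zero by conjugation symmetry. Apply (6) conditionally, integrate over the observations, and use Cauchy–Schwarz:

$$\|\operatorname{Im}f(x_T)\|_p\le C\sqrt p\,\|\Gamma_T\|_{2p}\,\big\|\,\|Df(x_T)\|\,\big\|_{2p}.$$

Lemma 3 and the bound $p^{3/2}\sqrt T\le C\lambda^3$ complete the proof. ∎

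*Proof of Theorem 2.* If $w^\top I_\ell(a)w=0$, then $m_\ell'(a)w=0$, and so $w=0$ by (R2). By compactness, $cI\preceq I_\ell(a)\preceq CI$ for $|a|\le B$.

Since $4Tq\le1/2$, the eigenvalues of both $\mathcal I$ and $\hat H$ lie in $[c,C]$. We normalize $|u|=1$, so that $c\le\sigma_u\le C$. Let $p$ be the smallest even integer with $p\ge\lambda$.

*Step 1: local accuracy.* Put

$$\epsilon=\max_\ell|X_\ell(x-\theta)|,\qquad\epsilon'=\max_\ell|X_\ell(x'-\theta)|.$$

Apply Lemma 4, with exponent $2p$, to each coordinate of $X_\ell(\cdot-\theta)$. There are at most $kd$ coordinates, and $(kd)^{1/(2p)}\le C$. Hence

$$\|\epsilon\|_{2p},\ \|\epsilon'\|_{2p}\le C\lambda^3\sqrt\eta=C\delta^2\lambda^{-5}. \tag{10}$$

We have $|\hat a_\ell-X_\ell\theta|\le\epsilon'$. Write $s_{\ell,y}=\nabla\log P_{\ell,y}(X_\ell\theta)$. Then

$$|\hat s_{\ell,y}-s_{\ell,y}|\le C\epsilon',\qquad\|\hat H-\mathcal I\|\le C(\epsilon'+Tq). \tag{11}$$

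*Step 2: decomposition.* Let $v=\hat H^{-1}u$. By the definition of $\hat\theta$,

$$u^\top(\hat\theta-\theta)=\operatorname{Re}f(x)+\sum_{\ell\in S_0}(X_\ell v)^\top\hat\xi_\ell, \tag{12}$$

where

$$\hat\xi_\ell=\sum_y\big(\mathbf 1\{Y_\ell=y\}-P_{\ell,y}(X_\ell\theta)\big)\hat s_{\ell,y},$$

$$f(x)=u^\top(x-\theta)-\sum_{\ell\in S_0}(X_\ell v)^\top\sum_y\big(P_{\ell,y}(\Pi X_\ell x)-P_{\ell,y}(X_\ell\theta)\big)\hat s_{\ell,y}.$$

The vector $x$, the vector $x'$ and the outcomes in $S_0$ are independent.

*Step 3: the nonlinear term.* Condition on $x'$. We have $u=\hat Hv$ and $I_\ell(\hat a_\ell)=\sum_y\hat s_{\ell,y}\nabla P_{\ell,y}(\hat a_\ell)^\top$. Therefore

$$Df(x)\,w=\sum_{\ell\in S_0}(X_\ell v)^\top\sum_y\hat s_{\ell,y}\Big[DP_{\ell,y}(\hat a_\ell)-D(P_{\ell,y}\circ\Pi)(X_\ell x)\Big]X_\ell w .$$

The bracket always has norm at most $C$. When $x\in\Omega$, its norm is at most $C|X_\ell x-\hat a_\ell|\le C(\epsilon+\epsilon')$, by (R1) and Cauchy's estimate. Moreover, $\sum_\ell|X_\ell v||X_\ell w|\le|v||w|$.

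Thus $f$ satisfies the hypotheses of Lemma 4 with $K\le C$, and

$$\|Df(x)\|\le C\big(\epsilon+\epsilon'+\mathbf 1\{x\notin\Omega\}\big).$$

Apply Lemma 4 and integrate over $x'$. By (10) and Lemma 3,

$$\|f(x)\|_p\le C\lambda^3q^{-1/2}\,\delta^2\lambda^{-5}+Cd^{-2}\le C\delta .$$

*Step 4: the linear term.* Let $v^*=\mathcal I^{-1}u$ and $\xi_\ell=s_{\ell,Y_\ell}$. The leading term in (4) is $\sum_{\ell=1}^d(X_\ell v^*)^\top\xi_\ell$. Since $\sum_yP_{\ell,y}(X_\ell\theta)s_{\ell,y}=0$, the bounds in (11) give

$$|\hat\xi_\ell-\xi_\ell|\le C\epsilon',\qquad|v-v^*|\le C(\epsilon'+Tq).$$

By Hoeffding's inequality, a sum of independent centered variables bounded by numbers $b_\ell$ has $L^p$ norm at most $C(p\sum b_\ell^2)^{1/2}$. We apply this conditionally on $x'$ and obtain

$$\Big\|\sum_{\ell\in S_0}\big[(X_\ell v)^\top\hat\xi_\ell-(X_\ell v^*)^\top\xi_\ell\big]\Big\|_p\le C\sqrt p\,\big(\|\epsilon'\|_p+Tq\big)\le C\delta .$$

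For the small batches, (3) gives

$$\Big\|\sum_{\ell\notin S_0}(X_\ell v^*)^\top\xi_\ell\Big\|_p\le C\sqrt{pTq}\le C\delta .$$

Together with Step 3, these two bounds prove (4).

*Step 5: bias.* Given $x'$, the sum in (12) has mean zero. Theorem 1 with $M\le Cd$ gives

$$\big|\mathbf E[f(x)\mid x']\big|\le Cd^3e^{-\Lambda}\le e^{-\Lambda/2}\sigma_u.\qquad∎$$

## 4 Proofs of the lower bounds

In the path design, the variables $a_i=(\theta_i-\theta_{i+1})/\sqrt2$ range freely over $[-B,B]$. We have

$$u^\top\theta=\sqrt2\sum_ia_i,\qquad c\,\frac{n-1}r\le\sigma_u^2\le C\,\frac{n-1}r .$$

*Proof of Theorem 3.* We use moment matching, as in [29]. Let $E_r$ be the error of the best uniform approximation of $F^{-1}$ on $[F(-B),F(B)]$ by polynomials of degree at most $r$.

By Hahn–Banach duality, there are two probability measures on $[-B,B]$ under which $F(a)$ has the same first $r$ moments, while the means of $a$ differ by $2E_r$. Draw the $a_i$ independently from one of the two measures.

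The law of the data is the same in both cases, but the means of $u^\top\theta$ differ by $2\sqrt2(n-1)E_r$. By Jensen's inequality, every estimator has risk at least $2(n-1)^2E_r^2$ at some parameter. For $n-1=\lceil E_r^{-2}\rceil$, this risk is at least $c\,r\,\sigma_u^2$.

It remains to bound $d$ in terms of $r$. We use two inverse theorems of Bernstein [28]. If $E_r^{1/r}\to0$, the approximated function extends to an entire function. If $E_r=O(r^{-j})$ for every $j$, it is infinitely differentiable inside the interval.

In case (a), $F^{-1}$ is analytic and unbounded on $(0,1)$, so it has no entire extension. Hence $E_r\ge e^{-Cr}$ for infinitely many $r$. For these values, $\log d\le Cr$, that is, $h\le C/\log d$.

In case (b), there is a $j$ such that $E_r\ge r^{-j}$ for infinitely many $r$. For these values, $d\le2r^{2j+1}$, so $h\le d^{-c}$. ∎

*Proof of Proposition 2.* A bounded, nonconstant analytic function is not affine on any interval. Choose $a\in(-B,B)$ with $F''(a)\ne0$, and set every $a_i=a$.

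The ML estimate of $a_i$ is $F^{-1}(\hat P_i)$, where $\hat P_i$ is the observed win frequency on edge $i$. By Hoeffding's inequality, all the $\hat P_i$ lie in a fixed small neighborhood of $F(a)$ with probability tending to one. We may therefore clip them to this neighborhood.

By Taylor's formula, the clipped errors have variance $O(1/r)$ and mean

$$-\frac{F''(a)\,F(a)\,(1-F(a))}{2F'(a)^3\,r}+O(r^{-3/2}).$$

They are independent. Their sum has mean of order $n/r$ in absolute value and standard deviation $O(\sqrt{n/r})$. Since $n/r\to\infty$, Chebyshev's inequality completes the proof. ∎
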